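# Bandit optimisation of short Matérn kernel expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many translates of a Matérn-ν kernel a reward function on $[0,1]^d$ needs before noisy bandit optimisation has the same regret exponent as over a whole ball of the reproducing kernel Hilbert space (RKHS). The answer is exactly $\lceil 2\nu+d/2\rceil+1$. We determine the minimax simple regret exponent for every number $m$ of translates: it is the RKHS exponent with $d$ replaced by $\min\{d,\,2(m-1-2\nu)_+\}$. We determine the cumulative regret exponent in several regimes, and show that it can be nonparametric when simple regret is parametric.

## 1 Introduction

In stochastic bandit optimisation, an agent queries points $x_1,\dots,x_T$ of $\mathcal X=[0,1]^d$ one at a time and receives

$$y_t=f(x_t)+\xi_t,$$

where $f$ is fixed and unknown and $\xi_t$ is noise. Performance is measured by cumulative regret, or by the simple regret of a final recommendation $\hat x$:

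$$R_T=\sum_{t=1}^T\big(\max f-f(x_t)\big),\qquad r_T=\max f-f(\hat x).$$

For $f$ in a ball of the RKHS of a Matérn kernel $k$ with smoothness $\nu>1$, Janz, Burt and González (2020) introduced π-GP-UCB. It fits separate models on an adaptive dyadic cover, and their bound on its regret has exponent $\frac{d(2d+3)+2\nu}{d(2d+4)+4\nu}$. The optimal exponent over the ball is now known to be $e(d)$, where

$$e(D)=\frac{\nu+D}{2\nu+D}$$

(Scarlett et al., 2017; Salgia et al., 2021; Janz et al., 2026; Ma and Scarlett, 2026).

The synthetic functions on which π-GP-UCB was tested are much more special. They are short expansions

$$f(x)=\sum_{i=1}^m a_i\,k(x-z_i),$$

with $m=30d$, unknown centres and weights, and an RKHS norm that is given to the agent. Such a function has $m(d+1)$ parameters and is analytic away from $m$ points. One might hope for regret near $\sqrt T$ from a cover that splits according to goodness of fit instead of sample counts. The known lower bounds do not rule this out, since they use bump functions, or expansions over designs that grow with $T$.

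We determine when short expansions allow an improvement. The governing quantity is

$$d_m=\min\{d,\;2(m-1-2\nu)_+\}.$$

The minimax simple regret is $T^{-\nu/(2\nu+d_m)+o(1)}$. Thus up to $2\nu+1$ terms give a parametric rate, and each further term adds two dimensions until $d$ is reached. For cumulative regret, the exponent $e(d)$ can be improved if and only if $m<2\nu+d/2+1$. With $\nu=3/2$, as in the experiments of Janz et al. (2020), five terms force the full exponent for $d=1,2$, and six terms force it for $d=3$.

Below this threshold the two criteria can disagree. We exhibit classes with simple regret $T^{-1/2+o(1)}$ whose cumulative regret is that of a full RKHS ball in dimension $d-1$.

## 2 Background

Constants $c,C>0$ may change between lines. They may depend on the kernel and on the parameters $d,m,B,L,\eta$, but not on $T$ or $f$. We always take $T$ sufficiently large.

**The Matérn kernel.** For $\nu,\ell>0$, the kernel $k$ has spectral density $\lambda(\omega)\propto(1+\ell^2|\omega|^2)^{-\nu-d/2}$ and $k(0)=1$. It is a mixture of Gaussians:

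$$k(x)=\frac{2}{\Gamma(\nu)}\int_0^\infty s^{2\nu-1}e^{-s^2}e^{-|x|^2/(4\ell^2s^2)}\,ds. \tag{1}$$

Let $k_{[a,b]}$ be this integral restricted to $[a,b]$, and put $k_{<h}=k_{[0,h]}$ and $k_{>h}=k-k_{<h}$. All are positive semidefinite kernels. For a multi-index $\beta$ of order $j$, differentiation gives

$$|\partial^\beta k_{[a,b]}(x)|\le C\int_a^b s^{2\nu-j-1}e^{-s^2-c|x|^2/s^2}\,ds. \tag{2}$$

Consequently, for $0<h\le1$,

$$|\partial^\beta k(x)|\le C|x|^{-j},\qquad |\partial^\beta k_{<h}(x)|\le Ch^{2\nu}|x|^{-j}e^{-c|x|^2/h^2}, \tag{3}$$

$$|\partial^\beta k_{>h}(x)|\le C(h+|x|)^{2\nu-j}\quad\text{if } j>2\nu. \tag{4}$$

Write $k(x)=\kappa(|x|^2)$. If $\nu>1$, then (1) gives $-C\le\kappa'\le-c$ on $[0,d]$.

Let $\Phi(x)=|x|^{2\nu}$ for non-integer $\nu$, and $\Phi(x)=|x|^{2\nu}\log|x|$ for integer $\nu$. The series for the modified Bessel function gives

$$k(x)=F_1(|x|^2)+\Phi(x)F_2(|x|^2), \tag{5}$$

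with $F_1,F_2$ entire and $c_\nu:=F_2(0)\ne0$. Hence

$$k(\rho y)=P_\rho(y)+\rho^{2\nu}K_\rho(y), \tag{6}$$

where $P_\rho$ is a radial polynomial of degree at most $2\nu$ and $K_\rho\to c_\nu\Phi$ as $\rho\to0$. The convergence is locally uniform on $\mathbb R^d$, and all derivatives converge locally uniformly away from the origin.

**Short expansions.** For $\mu=\sum_ia_i\delta_{z_i}$, the function $f=k*\mu$ has RKHS norm given by

$$\|f\|_k^2=\sum_{i,j}a_ia_jk(z_i-z_j)=\int|\hat\mu|^2\lambda.$$

Let $\mathcal F_m$ consist of those $f$ with at most $m$ atoms $z_i$, all in $\mathcal X$, and with $\|f\|_k\le B$. The atoms need not be separated. Write $R_T^\star$ and $r_T^\star$ for the minimax expected regrets over $\mathcal F_m$ under $\mathcal N(0,L^2)$ noise. Our upper bounds hold for any conditionally $L$-subGaussian noise. Recommending a uniformly chosen past query shows that $R_T^\star\ge Tr_T^\star$.

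For $f=k*\mu\in\mathcal F_m$ and $0<h\le1$, we have:

- **(F1)** $\|k_{<h}*\mu\|_\infty\le Ch^\nu$.
- **(F2)** On any cube of side $3h$, the function $f$ is within $Ch^\nu$ of a polynomial of degree at most $\nu$.
- **(F3)** $|\mu(\varphi)|\le C\|\varphi\|_{C^n(\mathbb R^d)}$ for smooth $\varphi$, where $n=\lceil\nu+d/2\rceil$.

Indeed, the quadratic forms of $\mu$ under $k_{<h}$ and $k_{>h}$ are each at most $B^2$. Cauchy–Schwarz gives $|k_{<h}*\mu|\le Bk_{<h}(0)^{1/2}$, which is (F1). For $|\beta|=\lfloor\nu\rfloor+1$ it also gives

$$|\partial^\beta(k_{>h}*\mu)|\le B|\partial^{2\beta}k_{>h}(0)|^{1/2}\le Ch^{\nu-|\beta|},$$

so (F2) follows from Taylor's theorem. For (F3), multiply $\varphi$ by a fixed cutoff equal to one on $\mathcal X$ and use $\|\mu\|_{H^{-\nu-d/2}}\le C$.

**Kergin interpolation.** Let $z_1,\dots,z_p$ lie in a closed ball $V$ of radius at most one about the origin. For $\varphi\in C^{p-1}(V)$, the polynomial

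$$y\mapsto\sum_{j=0}^{p-1}\int_{t_i\ge0,\ t_0+\dots+t_j=1}D^j\varphi(t_0z_1+\dots+t_jz_{j+1})[y-z_1,\dots,y-z_j]\,dt_1\cdots dt_j$$

has degree less than $p$ and agrees with $\varphi$ at every $z_i$ (Kergin, 1980; Micchelli, 1980). Its coefficients are at most $C\|\varphi\|_{C^{p-1}(V)}$, however close the points are. Therefore every signed measure $\sigma$ with at most $p$ atoms, all in $V$, satisfies

$$|\sigma(\varphi)|\le C\,\|\varphi\|_{C^{p-1}(V)}\max_{|\beta|<p}|\sigma(z^\beta)|. \tag{7}$$

## 3 Main contribution

Throughout, put

$$\theta=(m-1-2\nu)_+,\qquad d_m=\min\{d,2\theta\}.$$

The results rest on one principle. A cluster of $m$ atoms can form a narrow peak whose tail decays like distance to the power $-\theta$. When $2\theta<d$, no arrangement hides a peak polynomially better than this, and an agent can locate the peak from its tail.

**The hard functions.** For a fixed, finitely supported sequence $(a_i)_{i\in\mathbb Z}$ and $0<h\le1$, define

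$$u_h(x)=h^{-\nu}\sum_i a_i\,k(x-ihe_1), \tag{8}$$

where $e_1$ is the first coordinate vector.

**Lemma 1.** *Suppose $\sum_ia_ii^j=0$ for all integers $0\le j<p$. If $p>\nu$, then $\|u_h\|_k\le C$. If $p>2\nu$, then also*

$$|u_h(x)|\le Ch^\nu(1+|x|/h)^{2\nu-p}.$$

**The fitting procedure.** Fix a small $\eta\in(0,1/(2m+2))$. Set $\Lambda=T^\eta$ and $J=\lceil\Lambda^{2m+2}\rceil$, and fix an integer

$$N\ge\max\{2\nu,\ (1+n+n/\nu)/\eta\}.$$

The procedure $\mathrm{Fit}(Q_0,\tau)$ takes a closed dyadic cube $Q_0\subseteq\mathcal X$ and an accuracy $\tau\in[1/T,1]$. Starting with $Q_0$, it processes each cube $Q$, of side $r$, as follows. Here $3Q$ is the concentric cube of side $3r$.

*Sampling.* Query each point of the grid $3Q\cap Q_0\cap(r/J)\mathbb Z^d$ exactly $\lceil6L^2\tau^{-2}\log T\rceil$ times. Let $q_Q$ be a polynomial of degree at most $N$ that minimises the largest residual from the empirical means.

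*Splitting rule.* Split $Q$ into its $2^d$ children, and process them, if $r^\nu>\tau$ and at least one of the following holds: the largest residual exceeds $2\tau$, or $3Q$ contains a vertex of $Q_0$.

The output $\hat f(x)$ is the largest value of $q_Q(x)$ over unsplit cubes $Q$ containing $x$.

Our algorithms compute at most $T$ empirical means. With probability at least $1-2T^{-2}$, each is within its prescribed accuracy of the true value. All upper bounds are argued on this event, since its complement contributes negligibly to expected regret. In factors $T^{O(\eta)}$, the implied constant depends only on $d$ and $m$.

**Properties of the procedure.** The cover is small, and the fit is accurate even between the sampled points.

**Lemma 2.** *For $f\in\mathcal F_m$, $\mathrm{Fit}(Q_0,\tau)$ processes at most $C\Lambda^d\log T$ cubes. It therefore makes at most $T^{O(\eta)}\tau^{-2}$ queries, all in $Q_0$.*

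**Lemma 3.** *Let $f\in\mathcal F_m$ with $2\theta<d$, and let $Q_0$ have side $r_0$. For every $0<h\le r_0$,*

$$\sup_{Q_0}|\hat f-f|\le C\big(h^\nu+\tau(r_0/h)^\theta\log(e/h)\big).$$

With $p=m-1$, Lemmas 1 and 3 have the same exponent. This settles simple regret.

**Theorem 1.** *For all $\nu>0$ and $d,m\ge1$,*

$$r_T^\star=T^{-\nu/(2\nu+d_m)+o(1)}.$$

For cumulative regret we obtain the exact threshold.

**Theorem 2.** *For all $\nu>0$ and $d,m\ge1$,*

$$T^{e(d_m)-o(1)}\le R_T^\star\le T^{e(D)+o(1)},\qquad D=\min\big\{d_m+\nu,\ \max\{d_m,d-1\}\big\}.$$

*In particular, $R_T^\star=T^{e(d)+o(1)}$ if and only if $m\ge2\nu+d/2+1$.*

The bounds coincide whenever $d_m\ge d-1$, which includes every $m$ when $d=1$. Where they differ, each is attained in some regime.

**Theorem 3.**

*(a) If $m\ge7\nu/4+d/2+4$, then $R_T^\star=T^{e(\max\{d_m,d-1\})+o(1)}$.*

*(b) If $\nu\le4$ and $m\ge3\nu+1$, then $R_T^\star=T^{e(d_m)+o(1)}$ in every dimension.*

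For example, take $d\ge2$, $\nu=2d+12$ and $m=2\nu+1$. Then $r_T^\star=T^{-1/2+o(1)}$, while $R_T^\star=T^{(3d+11)/(5d+23)+o(1)}$.

**Practical considerations.** The upper bounds serve to identify exponents. Their constants are large, and the algorithm for Theorem 2 includes a nonconvex search over $\mathcal F_m$. We make no claim of practical efficiency.

## 4 Proof of results

The lower bounds use a standard change of measure, of the kind used by Scarlett et al. (2017) and Ma and Scarlett (2026).

**Lemma 4.** *Let $v$ be a random function with $g+v\in\mathcal F_m$ and $\max(g+v)\ge\max g+2\varepsilon$. Run an algorithm on $g$, independently of $v$, and suppose that*

$$\mathbb E\sum_{t=1}^Tv(x_t)^2\le L^2/4,\qquad \mathbb E\,v(\hat x)^2\le\varepsilon^2/4.$$

*Then its expected simple regret on $g+v$, averaged over $v$, is at least $\varepsilon/2$.*

*Proof.* Compare the joint laws of $v$ and the interaction when the reward is $g$ and when it is $g+v$. Their Kullback–Leibler divergence is $\mathbb E\sum_tv(x_t)^2/(2L^2)\le1/8$, so their total variation distance is at most $1/4$. The event $v(\hat x)\le\varepsilon$ has probability at least $3/4$ under the first law, and hence at least $1/2$ under the second. On that event the simple regret is at least $\varepsilon$. ∎

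Say that a set $S$ *cuts* a closed cube if the cube meets both $S$ and its complement. The following is proved in Section 4.4.

**Lemma 5.** *For $g\in\mathcal F_m$ and $b\in\mathbb R$, the set $\{g\ge b\}$ cuts at most $Cr^{1-d}$ dyadic cubes of side $r$ in $\mathcal X$, uniformly in $g$, $b$ and $r$.*

**Proof of Theorem 1.** *Lower bound.* Suppose first that $\theta=0$. The functions $\pm cT^{-1/2}k$ give observation laws at total variation distance at most $1/2$ when $c$ is small. At every point, their two regrets sum to $cT^{-1/2}(1-\min_{\mathcal X}k)$. Hence $r_T^\star\ge cT^{-1/2}$.

Now suppose that $\theta>0$. In (8), take $a_i=(-1)^i\binom{m-1}{i}$ for $0\le i<m$, so that Lemma 1 applies with $p=m-1$. Restricting the spectral integral to $1/h\le|\omega|\le2/h$ shows that $\|u_h\|_k^2\ge c$. Since

$$\|u_h\|_k^2=h^{-\nu}\sum_ia_iu_h(ihe_1),$$

we have $|u_h|\ge ch^\nu$ at one of the atoms.

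Take $g=0$ and $v=\pm c\,u_h(\cdot-z)$, with $z$ uniform on $[0,1/2]^d$. For small $h$ and a suitable sign and constant, $v\in\mathcal F_m$ and $\max v\ge2\varepsilon$, where $\varepsilon=c'h^\nu$. For every $x\in\mathcal X$,

$$\mathbb E\,v(x)^2\le Ch^{2\nu}\int_{|y|\le\sqrt d}(1+|y|/h)^{-2\theta}\,dy\le Ch^{2\nu+d_m},$$

with an extra factor $\log(1/h)$ when $2\theta=d$. Choose $h=cT^{-1/(2\nu+d_m)}$, with $T\log T$ in place of $T$ in that critical case. Both conditions of Lemma 4 hold, so $r_T^\star\ge ch^\nu$.

*Upper bound.* If $2\theta\ge d$, use the known bound for the RKHS ball, which the next proof also recovers. Otherwise, Lemma 2 allows us to complete $\mathrm{Fit}(\mathcal X,\tau)$ within the horizon with $\tau=T^{-1/2+O(\eta)}$. Recommend a maximiser of $\hat f$. Lemma 3 with $h=\tau^{1/(\nu+\theta)}$ gives

$$r_T\le C\tau^{\nu/(\nu+\theta)}\log T. \tag{9}$$

As $\eta$ is arbitrary, the result follows. ∎

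**Proof of Theorem 2.** The lower bound follows from $R_T^\star\ge Tr_T^\star$. For the upper bounds, assume for now that $2\theta<d$.

Running $\mathrm{Fit}(\mathcal X,\tau)$ with $\tau^{-2}=T^{e(d_m+\nu)}$ and then playing a maximiser of $\hat f$ gives regret $T^{e(d_m+\nu)+O(\eta)}$, by Lemma 2 and (9).

For the other bound, put $D'=\max\{d_m,d-1\}$. We eliminate in phases $i=0,1,\dots$, with $h_i=2^{-i}$ and $\varepsilon_i=h_i^\nu\log^2T$. The active set $S_i$ is the intersection of $S_0=\mathcal X$ with $i$ closed superlevel sets of functions in $\mathcal F_m$. Once $h_i\le T^{-1/(2\nu+D')}$, we play any point of $S_i$ until the end. In each earlier phase, we cover $S_i$ by two kinds of cube.

1. *Maximal dyadic cubes $Q\subseteq S_i$ of side $r\ge h_i$.* On each, run $\mathrm{Fit}(Q,\tau)$ with $\tau=h_i^\nu(h_i/r)^\theta\in[T^{-1/2},1]$. By Lemma 3 the error is at most $\varepsilon_i$.

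2. *Dyadic cubes $Q$ of side $h_i$ cut by $S_i$.* Consider the restrictions to $S_i\cap Q$ of polynomials of degree at most $\nu$. Choose interpolation points in $S_i\cap Q$ that maximise the absolute Vandermonde determinant of this space. By Cramer's rule, the Lagrange functions are bounded by one on $S_i\cap Q$. Estimate $f$ at these boundedly many points to accuracy $h_i^\nu$, and interpolate. By (F2) the error on $S_i\cap Q$ is at most $Ch_i^\nu\le\varepsilon_i$.

Choose $g_i$, from a fixed countable uniformly dense subset of $\mathcal F_m$, within $2\varepsilon_i$ of these estimates on $S_i$. Such a function exists because $f\in\mathcal F_m$. Set

$$S_{i+1}=\Big\{x\in S_i:\ g_i(x)\ge\max_{S_i}g_i-6\varepsilon_i\Big\}.$$

Since $|g_i-f|\le3\varepsilon_i$ on $S_i$, every maximiser of $f$ survives, and every point of $S_{i+1}$ has regret at most $12\varepsilon_i$.

A cube cut by $S_i$ is cut by one of the superlevel sets defining it. A maximal cube other than $\mathcal X$ has a cut parent. By Lemma 5, the cover thus has at most $Cr^{1-d}\log T$ cubes of each side $r$. By Lemma 2, the number of queries in phase $i$ is at most

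$$T^{O(\eta)}h_i^{-2\nu}\sum_{\text{dyadic }r\in[h_i,1]}r^{1-d}(r/h_i)^{2\theta}\le T^{O(\eta)}h_i^{-2\nu-D'}.$$

All these queries lie in $S_i$, so the phase costs at most $T^{O(\eta)}h_i^{-\nu-D'}$. Summing over phases and adding the final stretch gives $T^{e(D')+O(\eta)}$.

If $2\theta\ge d$, treat every cube of side $h_i$ that meets $S_i$ as a cube of the second kind. There are at most $h_i^{-d}$ of these, and the same calculation applies with $D'=d$. ∎

**Proof of Theorem 3(a).** By Theorem 2, it suffices to prove $R_T^\star\ge cT^{e(d-1)}$ when $2\theta<d-1$. In this case $d\ge2$, and the hypothesis on $m$ forces $\nu>1$. We use two atoms to make queries away from the face $\{x^{(1)}=0\}$ expensive, where $x^{(1)}$ is the first coordinate. The other atoms form a peak whose tail is unusually small on that face.

*The background.* Let $\delta=h^{2\nu}$ and

$$g(x)=c_0\,\frac{k(x)-k(x-\delta e_1)}{\delta}.$$

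The bounds on $\kappa'$ give $\|g\|_k\le B/2$ for small $c_0$. They also give $g(x)=-w(x)(x^{(1)}-\delta/2)$ with $c\le w\le C$ on $\mathcal X$. Thus $g\ge0$ on the face, and $g(x)\le C\delta-cx^{(1)}$ on $\mathcal X$.

*The peak.* Let $p_e$ be the least even integer greater than $2\nu+(d-1)/2$. Let $p_o$ be the least odd integer that is at least $(3\nu+d-1)/2$. Impose

$$\sum_ia_ii^j=0\quad\text{for all even }j<p_e\text{ and all odd }j<p_o.$$

These are $n_0=p_e/2+(p_o-1)/2<7\nu/4+d/2+1$ linear conditions, so there is a nonzero solution supported on $\{0,\dots,n_0\}$. Together with $g$, this uses at most $n_0+3\le m$ atoms. Lemma 1 gives $\|u_h\|_k\le C$.

The polynomial $P_h$ in (6) is even in its first coordinate and has degree less than $p_e$. Hence, for $y\in\mathbb R^{d-1}$, as $h\to0$,

$$h^{-\nu}u_h(0,hy)\longrightarrow c_\nu\sum_ia_i\,\phi(i^2+|y|^2),\qquad\text{where }\phi(|x|^2)=\Phi(x).$$

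This limit is not identically zero. Otherwise, by analytic continuation, $\sum_ia_i\phi(i^2+t)$ would vanish for all $t>-i_0^2$, where $i_0$ is the least index with $a_{i_0}\ne0$. But as $t\downarrow-i_0^2$, the derivative of order $\lfloor\nu\rfloor+1$ of exactly one term is unbounded. So $|u_h(0,hy_0)|\ge ch^\nu$ for some fixed $y_0$ and all small $h$.

*The tail.* Split $u_h=u^e+u^o$ into its even and odd parts in $x^{(1)}$. Both have the form (8), with weights $(a_i\pm a_{-i})/2$. All moments of order below $p_e$ vanish for $u^e$, and all moments of order below $p_o$ vanish for $u^o$. Since $2(p_e-2\nu)>d-1$, Lemma 1 gives

$$\int_{\mathbb R^{d-1}}u^e(t,y)^2\,dy\le Ch^{2\nu+d-1}.$$

For the odd part, $u^o(0,y)=0$, and the Fourier transform of its weights is bounded by $C\min\{1,h|\omega|\}^{p_o}$. For $t\ge0$, Cauchy–Schwarz and Plancherel's theorem give

$$\int_{\mathbb R^{d-1}}u^o(t,y)^2\,dy\le t\,\|\partial_1u^o\|_{L^2(\mathbb R^d)}^2\le Ct\,h^{-2\nu}\int(h|\omega|)^{3\nu+d-1}|\omega|^2\lambda(\omega)^2\,d\omega\le Ct\,h^{\nu+d-1}.$$

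The integral converges because $\nu>1$.

*Conclusion.* Let $v=\pm c\,u_h(\cdot-z)$, with $z$ uniform on $\{0\}\times[1/4,3/4]^{d-1}$. For a suitable sign and constant, $g+v\in\mathcal F_m$ and $\max(g+v)\ge\max g+2\varepsilon$, where $\varepsilon=c'h^\nu$. Moreover,

$$\mathbb E\,v(x)^2\le Ch^{\nu+d-1}\big(h^\nu+x^{(1)}\big).$$

Take $h=cT^{-1/(2\nu+d-1)}$ and run any algorithm on $g$. If $\mathbb E\sum_tx_t^{(1)}\ge Th^\nu$, its expected regret on $g$ is at least $cTh^\nu$. Otherwise, $\mathbb E\sum_tv(x_t)^2\le CTh^{2\nu+d-1}$. Lemma 4 then applies with $\hat x$ a uniformly chosen past query, and gives expected cumulative regret at least $T\varepsilon/2$ on $g+v$. In both cases the regret is at least $cT^{e(d-1)}$. ∎

Part (b) uses details from the proof of Lemma 3, and is proved in Appendix A.

### 4.1 Proof of Lemma 1, norm and tail of a peak

The vanishing moments give $|\sum_ja_je^{-\mathrm ijh\omega_1}|\le C\min\{1,h|\omega|\}^p$. For $p>\nu$, it follows that

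$$\|u_h\|_k^2\le Ch^{-2\nu}\int\min\{1,h|\omega|\}^{2p}\,|\omega|^{-2\nu-d}\,d\omega\le C.$$

For the tail, substitute $k=k_{<h}+k_{>h}$ in (8). By (3), the first part contributes at most $Ch^\nu e^{-c|x|^2/h^2}$. For the second part, expand in the shift $ih$. The Taylor terms of order below $p$ cancel, and (4) bounds the remainder by $Ch^{p-\nu}(h+|x|)^{2\nu-p}$. ∎

### 4.2 Proof of Lemma 2, size of the cover

The weights of a function in $\mathcal F_m$ can be arbitrarily large. We first show that distant atoms are nevertheless harmless.

**Lemma 6.** *Let $k*\mu\in\mathcal F_m$ and $T^{-1-1/\nu}\le\rho\le1$. Suppose no atom $z$ satisfies $\rho/\Lambda<|z-x|\le\Lambda\rho$. Let $\mu_1$ be the part of $\mu$ at distance greater than $\Lambda\rho$ from $x$. Then:*

1. *On $x+[-2\rho,2\rho]^d$, the function $k*\mu_1$ is within $1/T$ of a polynomial of degree at most $N$.*
2. *For all $h\le\rho$, we have $|(k_{<h}*\mu_1)(x)|\le1/T$.*

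*Proof.* Put $R=\Lambda\rho$. Take a smooth $\chi$ that vanishes within distance $R/2$ of $x$, equals one beyond distance $R$, and has derivatives of order $j$ bounded by $CR^{-j}$. Then $\mu_1=\chi\mu$. For $y$ in the stated cube and $|\beta|=N+1$, (F3) and (3) give

$$|\partial^\beta(k*\mu_1)(y)|=\big|\mu\big(\chi\,\partial^\beta k(y-\cdot)\big)\big|\le CR^{-N-1}\rho^{-n}.$$

The Taylor remainder is therefore at most $C\Lambda^{-N-1}\rho^{-n}$, which is at most $1/T$ by the choice of $N$. In the same way, $|(k_{<h}*\mu_1)(x)|\le C\rho^{-n}e^{-c\Lambda^2}\le1/T$. ∎

To prove Lemma 2, note that a cube can split only if its side satisfies $r>T^{-1/\nu}$. There are thus $O(\log T)$ levels. If such a cube has no atom within distance $\Lambda r$ of its centre, Lemma 6 with $\rho=r$ shows that its largest residual is at most $\tau+1/T\le2\tau$.

Every split cube therefore has its centre within $\Lambda r$ of an atom, or has a vertex of $Q_0$ in its triple. There are at most $C\Lambda^d$ such cubes per level. Each processed cube has at most $(3J+1)^d$ grid points, which gives the query bound. ∎

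### 4.3 Proof of Lemma 3, error on a cover element

Let $U=[1,2]^d$ if $d\ge2$, and $U=[-2,-1]\cup[1,2]$ if $d=1$. The interior of $U$ meets every connected component of $\mathbb R^d\setminus\{0\}$.

**Lemma 7.** *Suppose $m-1<2\nu+d$. For every sufficiently fine net $Y$ of $U$, every polynomial $q$ of degree at most $N$, and all real $(b_\beta)_{|\beta|<m}$,*

$$|q(0)|+\max_\beta|b_\beta|\le C\max_{Y}\Big|q+\sum_{|\beta|<m}b_\beta\,\partial^\beta\Phi\Big|.$$

*Proof.* Write $P(\partial)=\sum b_\beta\partial^\beta$, and suppose that $q+P(\partial)\Phi$ vanishes on $U$. By analyticity it vanishes off the origin. As a tempered distribution it is then supported at the origin, so its Fourier transform is a polynomial.

Away from $\omega=0$, the Fourier transform of $\Phi$ is a nonzero multiple of $|\omega|^{-2\nu-d}$ (Wendland, 2005, Theorems 8.16 and 8.17). So $P(\mathrm i\omega)|\omega|^{-2\nu-d}$ agrees with a polynomial for $\omega\ne0$. It tends to zero at infinity, which forces $P=0$ and then $q=0$.

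The supremum over $U$ is thus a norm on the finite-dimensional space of pairs $(q,b)$. Up to constants, it dominates both the coefficients and the $C^1(U)$ norm. The latter allows us to replace $U$ by any sufficiently fine net. ∎

Now let $Q$ be an unsplit cube of side $r$, and let $x\in Q$. If $r^\nu\le\tau$, then by (F2) some polynomial is within $C\tau$ of $f$ on $3Q$. That polynomial is within $C\tau$ of $q_Q$ on the grid. By Markov's inequality for polynomials, the same holds on $Q$, since $J\to\infty$. Hence $|f(x)-q_Q(x)|\le C\tau$.

Otherwise, $|f-q_Q|\le3\tau$ on the grid, and $3Q$ contains no vertex of $Q_0$. We proceed in three steps.

*Step 1: isolating a cluster.* The $m+1$ radii $\rho=r\Lambda^{-2j-1}$, for $0\le j\le m$, define disjoint annuli $\{\rho/\Lambda<|z-x|\le\Lambda\rho\}$. Fix one that contains no atom. Lemma 6 applies to this $\rho$.

Write $\mu=\mu_0+\mu_1$, where $\mu_0$ consists of the $m'\le m$ atoms within $\rho/\Lambda$ of $x$. Let $\sigma$ be the image of $\mu_0$ under $z\mapsto(z-x)/\rho$, and put

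$$M=\max_{|\beta|<m'}|\sigma(z^\beta)|,\qquad \theta'=(m'-1-2\nu)_+,$$

with $M=0$ if $m'=0$. By Lemma 6 and (6), there is a polynomial $q$ of degree at most $N$ such that

$$\big|(f-q_Q)(x+\rho y)-q(y)-\rho^{2\nu}(K_\rho*\sigma)(y)\big|\le\tau\qquad\text{for }y\in[-2,2]^d. \tag{10}$$

*Step 2: bounding its moments.* If $d\ge2$, then after reflecting coordinates we may assume that $x+\rho U\subseteq Q$. If $d=1$, then $x+\rho U\subseteq3Q\subseteq Q_0$. In both cases the sampled grid gives a net $Y$ of $U$ with spacing at most $1/\Lambda$.

For $y\in U$, apply (7) to

$$\varphi(z)=K_\rho(y-z)-c_\nu\sum_{|\beta|<m'}\partial^\beta\Phi(y)\frac{(-z)^\beta}{\beta!}$$

on the ball of radius $1/\Lambda$. Since $\rho\le1/\Lambda$, the $C^{m'-1}$ norm of $\varphi$ on this ball tends to zero as $T\to\infty$, uniformly in $y$ and $\rho$. Therefore

$$(K_\rho*\sigma)(y)=c_\nu\sum_{|\beta|<m'}\frac{(-1)^{|\beta|}\sigma(z^\beta)}{\beta!}\,\partial^\beta\Phi(y)+o(1)\,M.$$

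Insert this into (10) for $y\in Y$. Lemma 7 applies because $2\theta<d$, and gives

$$|q(0)|+\rho^{2\nu}M\le C\tau+o(1)\,\rho^{2\nu}M.$$

Absorbing the last term yields

$$|q(0)|\le C\tau,\qquad M\le C\tau\rho^{-2\nu}. \tag{11}$$

*Step 3: evaluating inside the cluster.* It remains to bound $\rho^{2\nu}(K_\rho*\sigma)(0)$. With $h'=\min\{h,\rho\}$, decompose

$$\rho^{2\nu}K_\rho(y)=k_{<h'}(\rho y)+k_{[h',\rho]}(\rho y)+H(y),\qquad H(y)=k_{>\rho}(\rho y)-P_\rho(y).$$

The first term contributes $(k_{<h'}*\mu_0)(x)$. By (F1) and Lemma 6, this is at most $Ch^\nu+\tau$ in absolute value.

By (2), the derivatives of order $j<m'$ of the second term are bounded by

$$C\rho^j\int_{h'}^\rho s^{2\nu-j-1}\,ds\le C\rho^{2\nu}(\rho/h)^{\theta'}\log(e/h).$$

The third term equals $\rho^{2\nu}K_\rho(y)-k_{<\rho}(\rho y)$, so it is bounded by $C\rho^{2\nu}$ on the unit ball. By (4), the same bound holds for its derivatives of any fixed order above $2\nu$. The interpolation inequality for intermediate derivatives then gives the bound for all lower orders.

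Applying (7) and (11) to the last two terms, and using (10) at $y=0$, we obtain

$$|f(x)-q_Q(x)|\le C\big(h^\nu+\tau+\tau(\rho/h)^{\theta'}\log(e/h)\big). \tag{12}$$

Since $\rho,h\le r_0$ and $\theta'\le\theta$, the lemma follows. ∎

### 4.4 Proof of Lemma 5, cubes cut by a level set

By (5), the sets $S=\{x\in\mathcal X:\sum_{i\le m}a_ik(x-z_i)\ge b\}$, with all $z_i\in\mathcal X$, form a family definable in $\mathbb R_{\mathrm{an},\exp}$. This structure is o-minimal (van den Dries and Miller, 1994), so the members of any definable family have a uniformly bounded number of connected components. In particular, $\Pi\cap S$ and $\Pi\setminus S$ have at most $C$ components for every axis-parallel section $\Pi$ of $\mathcal X$.

The rest is Vitushkin's counting argument (see Yomdin and Comte, 2004). Given a cut cube, choose a cut face $F$ of least dimension $j\ge1$, allowing the cube itself. Let $\Pi$ be the section spanned by $F$.

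If $j=1$, then $F$ contains an endpoint of a component of $\Pi\cap S$. If $j\ge2$, no facet of $F$ is cut, and adjacent facets intersect. The relative boundary of $F$ thus lies entirely inside or entirely outside $S$. Its relative interior then contains a whole component of $\Pi\cap S$ or of $\Pi\setminus S$.

Each section therefore accounts for at most $C$ chosen faces. The grid has at most $Cr^{j-d}\le Cr^{1-d}$ sections of dimension $j$, and each face belongs to at most $2^d$ cubes. ∎

## 5 Consequences for the synthetic benchmark

The table gives cumulative regret exponents for $\nu=3/2$, in the dimensions tested by Janz et al. (2020). An interval indicates that our bounds do not meet.

| $d$ | $m\le4$ | $m=5$ | $m\ge6$, and RKHS ball | π-GP-UCB bound |
|---|---|---|---|---|
| 1 | 1/2 | 5/8 | 5/8 | 2/3 |
| 2 | [1/2, 5/8] | 7/10 | 7/10 | 17/22 |
| 3 | [1/2, 2/3] | 7/10 | 3/4 | 5/6 |

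Knowing that there are $m=30d$ terms therefore does not improve the worst-case exponent. The benchmark also draws its weights from $[-1,1]$, and this restriction does improve it.

**Proposition 1.** *Replace the constraint $\|f\|_k\le B$ by $\max_i|a_i|\le1$. Then Theorems 1 and 2 hold with $d_m$ unchanged, and with $\nu$ replaced by $2\nu$ in the simple regret exponent, in $e(\cdot)$, and in $d_m+\nu$. The threshold $m\ge2\nu+d/2+1$ is unchanged.*

*Proof.* The new class lies in $\mathcal F_m$ with $B=m$, so (F3) and Lemmas 5 and 6 still hold. By (3) and (4), properties (F1) and (F2) now hold with error $Ch^{2\nu}$ and degree at most $2\nu$. In the upper bounds, replace the approximation errors $h^\nu$ and $r^\nu$ by $h^{2\nu}$ and $r^{2\nu}$, including in the splitting rule and the tuning, and interpolate with degree at most $2\nu$. The scaling (6), and hence $\theta$, is unaffected. For the lower bound, use $c\,h^\nu u_h$, which has bounded weights and a peak of order $h^{2\nu}$. ∎

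Over all functions that the benchmark can generate, taken on the continuous domain, the minimax cumulative regret is thus $T^{(3+d)/(6+d)+o(1)}$.

## 6 Related work

*Lower bounds for kernel bandits.* Scarlett et al. (2017) prove the $T^{e(d)}$ lower bound using bump functions. Ma and Scarlett (2026) treat general kernels, using expansions over an optimal design whose size grows with $T$. Theorem 2 obtains the Matérn exponent on a family with a fixed number of parameters, using the fewest possible terms.

*Sparse kernel bandits.* The closest model is that of Flynn, Olkhovskaya and Rognon-Vael (2025), who study contextual bandits with $K$ actions and sparse expansions with bounded weights. They obtain regret of order $\sqrt{KmdT}$ up to logarithmic factors. Their matching lower bound uses a feature map constructed for the purpose. It does not determine the rate for a given Matérn kernel on a continuum of actions.

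*Adaptive covers.* Our cover adapts the dyadic construction of Janz et al. (2020), who also suggested making the splitting rule more sensitive to the data. Local polynomial bandit algorithms appear in Liu, Wang and Singh (2021). Concentrating samples near detected singularities goes back at least to Castro, Willett and Nowak (2005). The interpolation points in Theorem 2 form a barycentric spanner (Awerbuch and Kleinberg, 2004).

*Clusters of atoms.* Localising a radial function by finite differences is classical (Dyn, Levin and Rippa, 1986). Clusters with vanishing moments also govern super-resolution (Donoho, 1992) and mixture estimation, where Wu and Yang (2020) use polynomial interpolation to control atomic measures by their moments. Inequality (7) is in the same spirit. Standard inverse inequalities for kernel spaces, such as those of Sun and Ling (2025), depend on the spacing of the centres. Lemma 3 depends only on their number.

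## 7 Discussion

Restricting to $m$-term expansions improves the Matérn regret exponent exactly when $m<2\nu+d/2+1$. For simple regret we have determined the size of the improvement in every case, up to factors $T^{o(1)}$.

The exact cumulative regret exponent remains open when $d_m<d-1$ and neither part of Theorem 3 applies. The construction in Theorem 3(a) shows that a complete answer must account for atoms that make informative queries expensive, as well as atoms that hide the optimum.

## Appendix A: Proof of Theorem 3(b), kernels with ν ≤ 4

Here $\theta\ge\nu$, and by Theorem 2 we may assume that $2\theta<d$. The idea is that a peak using almost all the atoms leaves too few to make exploration expensive. In this appendix, $\lesssim$ hides constants and powers of $\log T$.

Set $h=T^{-1/(2\nu+2\theta)}$ and $\varepsilon=h^\nu$. Then $T\varepsilon=T^{e(d_m)}$ and $h^{-\theta}=\varepsilon\sqrt T$. Let $A=\max_{\mathcal X}|f|\le B$. We may assume that $A\ge\varepsilon$, since otherwise every algorithm has regret at most $2T\varepsilon$.

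**The algorithm.** Run $\mathrm{Fit}(\mathcal X,\tau)$ for $\tau=1,1/2,1/4,\dots$. After each run, compute $\hat A=\varepsilon+\sup_{\mathcal X}|\hat f|$. Stop as soon as $\tau^2T\varepsilon\le\hat A$, and play a maximiser $\hat x$ of $\hat f$ for any remaining rounds. Since $\hat A\ge\varepsilon$, every run has $\tau\ge T^{-1/2}/2$. Lemma 3 gives

$$|\hat A-A|\lesssim\varepsilon+\tau h^{-\theta}=\varepsilon(1+\tau\sqrt T). \tag{13}$$

**Cost of exploration.** If a run does not trigger stopping, then $\varepsilon\le\hat A<\tau^2T\varepsilon$. In particular $\tau\sqrt T>1$, so (13) gives $A\lesssim\tau^2T\varepsilon$. By Lemma 2, this run and the next together cost at most $T^{O(\eta)}A\tau^{-2}\le T^{1+O(\eta)}\varepsilon$. The first run costs at most $T^{O(\eta)}$, and there are $O(\log T)$ runs.

**Accuracy at stopping.** The stopping rule reads $(\tau h^{-\theta})^2\le\hat A\varepsilon$. Together with (13) and $\varepsilon\le A\le B$, this gives

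$$\tau\lesssim\sqrt{A\varepsilon}\,h^\theta\lesssim\varepsilon^{3/2}. \tag{14}$$

Let $x^\star$ maximise $f$. Let $x$ be whichever of $x^\star$ and $\hat x$ has the larger error $E=|f(x)-\hat f(x)|$. Both $x$ and $\hat x$ have regret at most $2E$. It suffices to show that $E\lesssim\varepsilon$.

Use the notation of Section 4.3 for the unsplit cube that defines $\hat f(x)$. If $r^\nu\le\tau$ or $\rho\le h$, then $E\lesssim\varepsilon+\tau\lesssim\varepsilon$. So assume that neither holds.

If $m-m'\ge\nu/2$, then $\theta'\le\theta-\nu/2$. In that case (12) and (14) give

$$E\lesssim\varepsilon+\tau h^{-\theta}h^{\nu/2}\lesssim\varepsilon.$$

Otherwise, since $\nu\le4$, either $m'=m$, or $m'=m-1$ and $\nu>2$. We can thus write

$$f=f_0+a\,k(\cdot-z),\qquad f_0=k*\mu_0,$$

where either $a=0$, or $\nu>2$ and $|z-x|\ge\rho$. Put

$$\bar E=\varepsilon+\tau(\rho/h)^\theta,\qquad W=\bar E+\tau\rho^{-2\nu}.$$

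By (12), $E\lesssim\bar E$. We bound the two parts of $f$ in terms of $W$.

*The cluster.* By (F1) and (3), $\|k_{<h}*\mu_0\|_\infty\le C(\varepsilon+|a|h^{2\nu})$. By (2), derivatives of $k_{>h}$ of order $j$ are bounded by $Ch^{-(j-2\nu)_+}\log T$. Hence (7) and (11) give

$$\|k_{>h}*\mu_0\|_\infty\le C\tau\rho^{-2\nu}\max_{j<m}\rho^jh^{-(j-2\nu)_+}\log T\le CW\log T.$$

Altogether,

$$\|f_0\|_\infty\le CW\log T+C|a|\rho^{2\nu}. \tag{15}$$

*The remaining atom.* Suppose that $a\ne0$. We claim that

$$\max_{\mathcal X}a\,k(\cdot-z)-a\,k(x-z)\ge c|a|\rho^2.$$

For $a>0$, this follows from $|x-z|\ge\rho$ and $\kappa'\le-c$. For $a<0$, recall that $3Q$ contains no vertex of $\mathcal X$, so some coordinate of $x$ lies in $[r,1-r]$. A random vertex $V$ with mean $x$ then satisfies

$$\mathbb E|V-z|^2-|x-z|^2=\sum_ix^{(i)}\big(1-x^{(i)}\big)\ge r/2\ge\rho^2,$$

and the claim again follows from $\kappa'\le-c$.

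Since $x$ has regret at most $2E$ for $f$, the claim gives $c|a|\rho^2\le2E+2\|f_0\|_\infty$. As $\nu>2$ and $\rho\le1/\Lambda$, the last term of (15) can be absorbed into the left side. Thus $|a|\rho^2\lesssim W$.

*Conclusion.* Whether or not $a=0$, we now have $A\rho^\nu\lesssim W$. So at least one of the following holds:

$$A\rho^\nu\lesssim\bar E,\qquad A\rho^{3\nu}\lesssim\tau\lesssim\varepsilon^{3/2}.$$

Each implies $A\rho^{2\nu}\lesssim\bar E$; for the second, use $A\rho^{2\nu}=A^{1/3}(A\rho^{3\nu})^{2/3}$. Finally, (14) and $\theta\ge\nu$ give

$$\bar E\lesssim\varepsilon+\sqrt{\varepsilon A\rho^{2\theta}}\lesssim\varepsilon+\sqrt{\varepsilon\bar E}.$$

Hence $E\lesssim\bar E\lesssim\varepsilon$, and the total regret is at most $T^{e(d_m)+O(\eta)}$. Theorem 2 supplies the matching lower bound. ∎
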